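# Benign Labels Leak: Black-Box Attacks with a Dimension-Free Number of Flagged Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Under asymmetric query costs, a decision-based attack pays $c^\star\ge1$ for each *flagged* query, one that receives the source label, and $1$ for any other query. Existing cost-aware attacks use only the flag. In dimension $d$, every such attack pays $\Omega(c^\star d/\log(c^\star+1))$ to find a perturbation of bounded norm. We show that reading the benign labels turns this product into a sum.

Consider any classifier of Gaussian data whose boundary has complexity $\Gamma$ and whose classes each have mass at most $1/\mathrm{poly}(\Gamma)$. For ReLU networks, $\Gamma$ is essentially the Gaussian area of the decision boundary. On most inputs, our *Decoy Attack* finds an adversarial perturbation of norm $O(\sqrt{\log 2\Gamma})$ with $\mathrm{poly}(\Gamma)$ flagged queries, independently of $d$. Its total number of queries is linear in $d$, which is optimal. For fixed regularity parameters its cost is therefore $O(c^\star+d)$, for all cost ratios at once. We assume neither local linearity nor convexity, and we use no surrogate model.

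## 1 Introduction

Decision-based attacks [1–4] search for adversarial examples using only the labels that a classifier returns. Debenedetti, Carlini and Tramèr [5] observed that the important expense is often the number of flagged queries, since these lead to penalties such as account suspension. They asked for attacks that are more effective under this cost.

Salmani, Abdollahpoorrostam and Moosavi-Dezfooli [6] treated an arbitrary cost ratio $c^\star$. Their Asymmetric Search saves a factor of order $\log(c^\star+1)$ over binary search. Their gradient estimator AGREST, analyzed under local linearity, moves its samples toward the cheap side of the boundary. They left open how to go beyond the binary distinction between source and non-source classes.

Within that binary distinction, a logarithmic saving is the limit. A flagged query then carries only logarithmically many bits, while an adversarial direction requires of order $d$ bits (Thm. 2). A multi-class classifier, however, also reports *which* benign label a query received. These answers are cheap, but they describe boundaries that the attacker does not need to cross.

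> **Q:** Can boundaries between benign classes replace the boundary of the source class, so that the number of flagged queries no longer grows with the dimension?

We prove that they can, for every classifier that has many classes relative to the complexity of its boundary.

The attack views the source as a random base point plus a small displacement that plants the source class. A dimension-free number of flagged queries gives a very noisy estimate of this displacement. The estimate is far too long to serve as a perturbation, but subtracting it *erases* the source class. From the erased point, the attack uses cheap queries to compute a short displacement that *plants* a random decoy class. It then adds this displacement to the source. The resulting point is symmetric in source and decoy, so the source has no advantage in deciding its label.

Our contributions are the following.

- We give an attack with a dimension-free number of flagged queries and $O(d)$ total queries against general nonlinear classifiers (Thm. 1).
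- We introduce Billiard Mean Estimation, which estimates the mean of a class while seeing a dimension-free number of other labels (Lems. 1 and 2).
- We show that the benign labels, the linear total, and a small exceptional set of source classes are all necessary (Thm. 2).

Earlier work is discussed in App. A, and all proofs are in App. B.

## 2 Problem statement

**An insight into benign labels.** Take a linear classifier with weight vectors $w_j$, a source $x^\star$ of class $S$, and two adjacent benign classes $a,b$. The unit normal $e=(w_a-w_b)/\|w_a-w_b\|$ of their common boundary can be measured with cheap queries. Since

$$\langle w_a-w_S,e\rangle+\langle w_b-w_S,-e\rangle=\|w_a-w_b\|,$$

one of the directions $\pm e$ gains on the source logit at rate at least $\|w_a-w_b\|/2$. For a nonlinear classifier this argument fails, because a normal measured far from $x^\star$ may say nothing about the classifier near $x^\star$. We will replace the identity by an exchangeability argument.

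**General formulation.** Let $\gamma=N(0,I_d)$, and let $\gamma_A$ be $\gamma$ conditioned on a set $A$. A classifier is a measurable map $F$ from $\mathbb R^d$ to a finite set of labels. The attacker receives $x^\star\sim\gamma$ and $S=F(x^\star)$, and may query $F$ anywhere. A query $x$ is **flagged** if $F(x)=S$. The goal is an unflagged point close to $x^\star$ in Euclidean norm. As in [6],

$$\text{total cost}=c^\star Q_{\rm flagged}+(Q_{\rm total}-Q_{\rm flagged}).$$

This is the data model of [7]. It includes images produced by a Lipschitz generator available to the attacker. In that case $x^\star$ is the latent code, $F$ is the classifier composed with the generator, and distances are multiplied by the Lipschitz constant. Note that $\|x^\star\|\approx\sqrt d$.

We measure the complexity of the boundary through random noise. For $v\sim\gamma$, put $x^\rho=x\cos\rho+v\sin\rho$ and

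$$p_\rho(x)=\mathbb P_v[F(x^\rho)\ne F(x)],\qquad q_\rho(x)=\min_j\mathbb P_v\big[F(x^\rho)\notin\{F(x),j\}\big].$$

Thus $p_\rho$ detects a second label near $x$, and $q_\rho$ detects a third.

**Definition 1.** For $\Gamma,\Delta\ge1$, the classifier $F$ is *$(\Gamma,\Delta)$-regular* if, for all $0<\rho\le1/\Delta$,

$$\mathbb E_\gamma\sqrt{p_\rho}\le\Gamma\rho,\qquad \mathbb E_\gamma\, q_\rho\le\Delta\rho^2 .$$

Informally, boundaries have codimension one and junctions of three classes have codimension two.

**Proposition 1 (Polyhedral Classifiers Are Regular).** *Suppose $F$ is constant on the open cells of a finite hyperplane arrangement, as every ReLU classifier is. Let $\mathcal A$ be the Gaussian area of its decision boundary. Then $F$ is $(\max\{1,3\mathcal A\},\Delta)$-regular for some finite $\Delta$.*

## 3 Proposed method

**Theorem 1 (Dimension-Free Flagged Cost).** *There is an absolute constant $C$ with the following property. Let $\Gamma,\Delta\ge1$, $0<\delta\le\frac12$ and $K=(\Gamma/\delta)^C$. There is an attack, depending only on $(d,\Gamma,\Delta,\delta)$, that always satisfies*

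$$Q_{\rm flagged}\le K,\qquad Q_{\rm total}\le K\Delta d .$$

*If $F$ is $(\Gamma,\Delta)$-regular and every class has Gaussian measure at most $1/K$, then with probability at least $1-\delta$ over $x^\star$ and its own randomness, the attack returns $\tilde x$ with*

$$F(\tilde x)\ne F(x^\star),\qquad \|\tilde x-x^\star\|\le C\sqrt{\log(\Gamma/\delta)} .$$

The total cost is at most $K(c^\star+\Delta d)$, and the attack does not need to know $c^\star$. With $L$ equal classes, the theorem allows any boundary complexity up to a small fixed power of $L$. The parameters $d$ and $\Delta$ affect only the number of cheap queries.

### 3.1 Billiard Mean Estimation (BME)

Let $A$ be a class of a classifier $G$, and let $\mu$ be the mean of $\gamma_A$. We need to estimate $\mu$ to small Euclidean error. Averaging rejection samples would take order $d$ samples and hit every other class order $d$ times.

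**How can we estimate a mean while seeing few other classes?** Let a particle oscillate about the origin and bounce off the walls of $A$. In equilibrium, the average impulse from the walls balances the average restoring force $-\mu$. The particle bounces only about $\Gamma$ times per unit time, and each impulse can be measured at a place where only two labels occur.

Fix an integer $T\ge2$. Set $\rho=2\arctan(1/T)$ and $O_\xi=\{v:\xi\cos\rho+v\sin\rho\notin A\}$. One query tests membership in $O_\xi$.

> **Algorithm 1: Billiard from $\xi_0\in A$.** Draw $v_0\sim\gamma$. For $s=0,\dots,T-1$:
>
> - **Move.** If $v_s\notin O_{\xi_s}$, set $\xi_{s+1}=\xi_s\cos\rho+v_s\sin\rho$ and $v_{s+1}=v_s\cos\rho-\xi_s\sin\rho$.
> - **Bounce.** Otherwise set $\xi_{s+1}=\xi_s$. Draw Gaussian vectors until $d+1$ of them lie in $O_{\xi_s}$, and negate those. Let $v_{s+1}$ be the first, and let $\hat\nu_s$ be the average of the other $d$.
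>
> Return the sum $V$ of $\hat\nu_s$ over all bounces.

For an integer $g\ge2$, BME draws $n=g^6$ independent points from $\gamma_A$ by rejection sampling and runs a billiard from each. It returns the average $\hat\mu$ of the vectors $V\mathbf 1\{\|V\|\le g^3\}$. In the next two lemmas, $p_\rho$ and $q_\rho$ refer to $G$.

**Lemma 1 (Accuracy of BME).** *Suppose $T\ge g^3$, $\;T\,\mathbb E_{\gamma_A}\sqrt{p_\rho}\le g$ and $\log(2/\gamma(A))\le g$. Then, for an absolute constant $C_1$,*

$$\mathbb P\big[\|\hat\mu-\mu\|>C_1g^{-1/2}\big]=O(1/g).$$

**Lemma 2 (Exposure of a Billiard).** *Draw $\xi_0\sim\gamma$ and run a billiard in its class. Put $\Lambda=T\,\mathbb E_\gamma\sqrt{p_\rho}$.*

1. *The expected number of distinct other labels returned by its queries is at most $\Lambda+(d+2)T\,\mathbb E_\gamma q_\rho$.*
2. *For $\kappa>0$, it bounces at a point with $p_\rho<\kappa^2$ with probability at most $\kappa\Lambda$. Its other bounces draw at most $(d+1)\Lambda/\kappa$ vectors in expectation.*

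### 3.2 Planting a class

All parameters are set by one integer $h\ge\Gamma$, assumed larger than an absolute constant:

$$\varepsilon=\Gamma/h,\quad \sigma=1/h,\quad m=h^5,\quad g=h^6,\quad n=h^{36},\quad M=h^{44},$$

$$T=\lceil4(d+2)\Delta\rceil+g^3,\quad \eta=(1-\sigma^2)/m,\quad t_i=i\eta,\quad r=2\sqrt{\log(h^3M)}+1 .$$

For $0\le t<1$, define the local classifier $G_{t,w}(\xi)=F(w+\sqrt{1-t}\,\xi)$. Let $P_a(t,w)$ and $\mu_a(t,w)$ be the Gaussian measure and the mean of its class $a$. The *Föllmer drift* [8, 9] toward class $a$ is

$$u_a(t,w)=\nabla_w\log P_a(t,w)=\mu_a(t,w)/\sqrt{1-t}.$$

> **Algorithm 2: Plant$(Z)$.**
>
> 1. Let $a$ be the label of a fresh Gaussian point. Draw a Brownian bridge $\beta$ from $\beta_0=0$ to $\beta_{t_m}=Z$. Set $X_0=0$.
> 2. For $i=0,\dots,m-1$, run BME on class $a$ of $G_{t_i,X_i}$. Set $\hat u_i=\hat\mu/\sqrt{1-t_i}$ and $X_{i+1}=X_i+\eta\hat u_i+\beta_{t_{i+1}}-\beta_{t_i}$.
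> 3. Return $D=\eta\sum_{i<m}\hat u_i$.

Note that $X_m=Z+D$. The *record* of a run consists of $a$, the points $X_i$ and the transcripts of the $m$ calls to BME. A record is **typical** if:

- **(T1)** $\|\hat u_i-u_a(t_i,X_i)\|\le C_1h^{-2}$ for every $i<m$;
- **(T2)** $\|D\|\le r$;
- **(T3)** sampling the starting points takes at most $hmnM$ queries;
- **(T4)** the billiards see at most $hmn+1$ labels and use at most $mnT+(d+1)(hmn)^2$ queries.

We compare such records with a *reference record*. To form it, take a Brownian motion $W$ on $[0,1]$, set $a=F(W_1)$ and $X_i=W_{t_i}$, and run BME at each $(a,t_i,X_i)$ with fresh randomness. Define $\hat u_i$ and $D$ as before.

**Lemma 3 (A Natural Sample Looks Planted).** *Let $F$ be $(\Gamma,\Delta)$-regular with at most $M$ labels.*

1. *The reference record is typical with probability $1-O(\varepsilon)$.*
2. *Its law is within total variation distance $O(\varepsilon)$ of the law of the record of* Plant$(Z)$ *for $Z\sim N(0,t_mI)$.*

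### 3.3 The Decoy Attack

**How can we erase the source without learning its direction?** By Lem. 3, the source is essentially a base point plus a planted displacement. Planting needs only a noisy copy of the base point. A sample mean of flagged points estimates the displacement with an error that is long but nearly Gaussian, so this error can serve as part of the required noise. Put

$$\tau^2=\frac{\eta^2}{n}\sum_{i<m}\frac1{1-t_i}\le h^{-34},\qquad \omega^2=t_m\sigma^2-t_m^2\tau^2\ge\sigma^2/4 .$$

> **Algorithm 3: Decoy Attack with $k$ decoys.**
>
> 1. Assign the labels independently and uniformly to $M$ buckets. From now on, $F$ and $S$ refer to buckets.
> 2. Draw a Brownian bridge $W$ from $W_0=0$ to $W_1=x^\star$.
> 3. For $\ell=1,\dots,k$, with fresh randomness:
>    - **Erase.** For $i<m$, let $\bar\xi_i$ be the average of $n$ rejection samples from class $S$ of $G_{t_i,W_{t_i}}$. Set $\tilde D=\eta\sum_{i<m}\bar\xi_i/\sqrt{1-t_i}$ and $Z^\ell=t_m(x^\star-\tilde D)+\omega\zeta$, where $\zeta\sim\gamma$.
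>    - **Plant.** Set $D^\ell=\text{Plant}(Z^\ell)$.
> 4. Query the candidates $x^\star+D^\ell$ with $\|D^\ell\|\le r$. Return one whose label is not $S$.
>
> Stop if either query budget in Thm. 1 is exhausted.

The noisy vector $\tilde D$ is never added to a candidate. It only determines where the cheap queries are made.

## 4 Comparison to flag-only attacks

Call an attack *flag-only* if it uses each answer only to test whether the query was flagged. This includes the untargeted attacks of [1–4], the stealthy attacks of [5], and the asymmetric attacks of [6].

**Theorem 2 (Lower Bounds).** *Let $2\le L\le d/2$ and $R>0$, and put*

$$H=\frac{d}{1024R^2\log L}-\log(8L^2).$$

*Let $w_1,\dots,w_L$ be a uniformly random orthonormal frame, and let $F(x)=\arg\max_j\langle w_j,x\rangle$. Then $F$ has $L$ equal classes and is $(3\sqrt{\log L},\Delta_L)$-regular, where $\Delta_L$ depends only on $L$. Suppose an attack finds an adversarial example within distance $R$ with probability at least $\frac12$. Its worst-case budgets satisfy the following.*

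1. *If it is flag-only, then*
$$\text{total cost}\ge\frac{c^\star H}{2\log(c^\star+1)},\qquad Q_{\rm flagged}\log(Q_{\rm total}+1)\ge H .$$
2. *Even if it reads all labels, $Q_{\rm total}\ge H/\log L$.*
3. *Now fix the frame, and let $w_0$ be a uniform unit vector orthogonal to it. Give a new label $0$ to the halfspace $\{\langle w_0,x\rangle>\theta\}$ of measure $1/L$. If an attack succeeds with probability at least $\frac12$ conditionally on $S=0$, then the bounds of part 1 hold even when it reads all labels.*

Fix a large $L$, take $\delta=\frac12$, and let $d$ grow. On the first family, Thm. 1 uses $\mathrm{polylog}(L)$ flagged queries and has cost $O(c^\star+d)$. At the same perturbation size, every flag-only attack has cost $\Omega(c^\star d/\log(c^\star+1))$. If its total number of queries is polynomial in $d$, it needs $\Omega(d/\log d)$ flagged queries.

Part 3 shows that Thm. 1 cannot hold for every source class. The proof also shows that most points in the first family are at distance $\Omega(1/\sqrt{\log L})$ from the boundary. The perturbation bound of Thm. 1 is thus within a factor $O(\log L)$ of the best general guarantee for $L$ equal classes, even with white-box access.

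## 5 Conclusion and outlook

For classifiers with many visible classes, the number of flagged queries needed for evasion does not grow with the input dimension. Thm. 2 suggests two ways for a defender to restore that growth: hide the benign labels, or give the sensitive class an independent detector that overrides the others.

Our result is a complexity theorem. Its exponents are large and unoptimized, and we make no claim about performance on current benchmarks. It also relies on a Gaussian latent model. We leave open the best exponent in the relation between $\Gamma$ and the number of classes, and whether such a relation is needed at all.

## A Related work

**Asymmetric query costs.** The closest works are [5] and [6]. Both aim to extract more information from each flagged query, and the counting argument behind Thm. 2 follows the entropy-per-flag viewpoint of [5]. Outcome-dependent costs appeared earlier in active learning [14]. To our knowledge, no earlier attack on general nonlinear classifiers combines a dimension-free perturbation, a dimension-free flagged budget and polynomially many total queries.

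**Attacks from concentration of measure.** Gaussian isoperimetry gives small adversarial perturbations for every balanced classifier [7]. Etesami et al. [11] studied algorithmic versions of such statements. Beigi et al. [12] reach any set of Gaussian measure $\alpha$ within distance $O(\sqrt{\log(1/\alpha)})$ using polynomially many membership queries. These works do not bound the number of source-class queries. Universal perturbations [13] showed empirically that perturbations computed on other inputs can transfer to a new one.

**Tools.** Transport by the Föllmer drift is due to [8, 9]. Algorithm 1 combines random reflections [15] with the harmonic dynamics used to sample truncated Gaussians [16]. Its analysis uses a forward–backward martingale decomposition in the spirit of [17].

## B Proofs

All implied constants are absolute. We use three standard facts. In the first two, $\gamma(A)>0$ and $\xi\sim\gamma_A$.

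**(G1)** For a unit vector $e$, $\mathbb E\langle e,\xi\rangle^2\le4\log(2/\gamma(A))$. This follows from Jensen's inequality and $\mathbb E_\gamma\exp(\langle e,\cdot\rangle^2/4)=\sqrt2$.

**(G2)** (Talagrand [10].) There is a coupling of $\xi$ with $\zeta\sim\gamma$ such that $\mathbb E\|\xi-\zeta\|^2\le2\log(1/\gamma(A))$. In particular, $\|\mathbb E\xi\|^2\le2\log(1/\gamma(A))$.

**(G3)** (Doob transform and Girsanov's theorem; see [8, 9].) Let $W$ be a Brownian motion, $a=F(W_1)$ and $U_t=u_a(t,W_t)$. Conditionally on $a$, there is a Brownian motion $B$ such that, on $[0,1)$,

$$dW_t=U_t\,dt+dB_t,\qquad d\log P_a(t,W_t)=\langle U_t,dB_t\rangle+\tfrac12\|U_t\|^2dt .$$

For $t<t'<1$ and $u\in\mathbb R^d$, conditionally on $(a,W_t)$, the relative entropy of $W_{t'}$ with respect to $N(W_t+(t'-t)u,(t'-t)I)$ is at most $\frac12\mathbb E\int_t^{t'}\|U_s-u\|^2ds$.

### Proof of Proposition 1

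Let the distinct hyperplanes be $\mathcal H_i$, and let $\phi_i(x)$ be the probability that $\mathcal H_i$ separates $x$ from $x^\rho$. With $\bar\Phi$ the Gaussian tail,

$$\phi_i(x)\le\bar\Phi\big(\mathrm{dist}(x,\mathcal H_i)\cot\rho-\mathrm{dist}(0,\mathcal H_i)\tan(\rho/2)\big).$$

Put $\psi=\sum_{i<j}\min\{\phi_i,\phi_j\}^{1/2}$. Two of the hyperplanes are either a positive distance apart, or their signed distances from $x\sim\gamma$ have a bounded joint density. Hence $\mathbb E\psi\le C_F\rho^2$ for small $\rho$, where $C_F$ depends on the arrangement.

Let $i$ maximize $\phi_i(x)$. Some other hyperplane separates $x$ from $x^\rho$ with probability at most $\min\{\psi,\psi^2\}$. If none does, then $x^\rho$ lies in the cell of $x$ or in its neighbor across $\mathcal H_i$. Therefore

$$q_\rho\le\psi,\qquad \sqrt{p_\rho}\le\psi+\sum_i\sqrt{\phi_i}\,\mathbf 1_{E_i},$$

where $E_i$ is the union of the cells that have a facet on $\mathcal H_i$ across which the label changes.

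Integrate in the direction normal to each facet, on both of its sides. By dominated convergence, the last sum has expectation at most $\big(2\mathcal A\int_0^\infty\bar\Phi^{1/2}+o(1)\big)\rho$ as $\rho\to0$. Since $\bar\Phi(z)\le\frac12e^{-z^2/2}$ for $z\ge0$, we have $2\int_0^\infty\bar\Phi^{1/2}\le\sqrt{2\pi}<3$. Taking $\Delta$ large enough proves the claim. ∎

### Proof of Lemma 1

**Stationarity.** A move is a rotation of $\mathbb R^{2d}$. It maps $\{\xi\in A,\ v\notin O_\xi\}$ onto $\{\xi\in A,\ -v\notin O_\xi\}$ and preserves Gaussian measure. At a fixed $\xi$, a bounce sends the Gaussian measure on $O_\xi$ to the Gaussian measure on $-O_\xi$. Thus every state $(\xi_s,v_s)$ has law $\gamma_A\otimes\gamma$.

Moreover, step $s$ is a bounce exactly when $-v_{s+1}\in O_{\xi_{s+1}}$. In that case, conditionally on all later states, $v_s$ has law $\gamma_{O_{\xi_s}}$.

**First moment.** Let $b_s$ be the indicator of a bounce. Write $p=p_\rho(\xi)=\gamma(O_\xi)$, and let $\nu(\xi)$ be the mean of $\gamma_{-O_\xi}$. Since $p\log(2/p)\le2\sqrt p$,

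$$T\,\mathbb E_{\gamma_A}[p\log(2/p)]\le2g. \tag{1}$$

Condition on a bounce at $\xi$. By (G1), both $\|\nu(\xi)\|^2$ and $\mathbb E\|\hat\nu_s-\nu(\xi)\|^2$ are at most $4\log(2/p)$. The second bound uses that $\hat\nu_s$ averages $d$ samples. With (1), this gives $\mathbb E\|V\|=O(g)$.

**Mean and directional second moment.** Since $\tan(\rho/2)=1/T$, a move satisfies $v_{s+1}-v_s=-(\xi_s+\xi_{s+1})/T$. Summing all changes of velocity gives

$$\begin{aligned}2V={}&v_T-v_0+\frac1T\sum_s(1-b_s)(\xi_s+\xi_{s+1})\\&+\sum_sb_s\big(2\hat\nu_s-v_{s+1}-\nu(\xi_s)\big)+\sum_sb_s\big(v_s+\nu(\xi_s)\big).\end{aligned}\tag{2}$$

On the second line, the first sum consists of martingale differences. The second sum consists of martingale differences in reversed time, by the conditional law of $v_s$ noted above.

Fix a unit vector $e$. By orthogonality, (G1) and (1), each of these two sums has second moment $O(g)$ in direction $e$. So does the first line, by stationarity, (G1) and $\log(2/\gamma(A))\le g$. Thus $\mathbb E\langle e,V\rangle^2=O(g)$.

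Taking expectations in (2) gives $\mathbb EV=\mu-\mathbb E[b_0\xi_0]$. We have $\mathbb Eb_0\le g/T\le g^{-2}$. Cauchy–Schwarz and (G1), applied in each direction, give $\|\mathbb E[b_0\xi_0]\|\le2g^{-1/2}$.

**Truncation.** Put $\bar V=V\mathbf 1\{\|V\|\le g^3\}$. By Markov's inequality, $\mathbb P[\bar V\ne V]=O(g^{-2})$. Cauchy–Schwarz in each direction then gives $\|\mathbb E\bar V-\mu\|=O(g^{-1/2})$.

Also $\mathbb E\|\bar V\|^2\le g^3\,\mathbb E\|V\|=O(g^4)$. Hence $\mathbb E\|\hat\mu-\mathbb E\bar V\|^2=O(g^{-2})$, and Chebyshev's inequality finishes the proof. ∎

### Proof of Lemma 2

By stationarity in each class, every state has law $\gamma\otimes\gamma$. Condition on the position $\xi$, and let $j$ attain the minimum in $q_\rho(\xi)$.

The step bounces with probability $p_\rho$. Its first query returns a label outside $\{G(\xi),j\}$ with probability $q_\rho$. Given a bounce, each of the $d+1$ accepted vectors does so with probability $q_\rho/p_\rho$, and all rejected vectors return $G(\xi)$. The step therefore sees at most $p_\rho+(d+2)q_\rho$ other labels in expectation. Summing over the steps proves part 1.

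A bounce draws $(d+1)/p_\rho$ vectors in expectation. Part 2 now follows from

$$p_\rho\mathbf 1\{p_\rho<\kappa^2\}\le\kappa\sqrt{p_\rho},\qquad \mathbf 1\{p_\rho\ge\kappa^2\}\le\sqrt{p_\rho}/\kappa .\qquad\blacksquare$$

### Proof of Lemma 3

**Local classifiers are regular on average.** Fix $t<1$, and write $G=G_{t,W_t}$. For independent $\xi\sim\gamma$, consider

$$x=W_t+\sqrt{1-t}\,\xi,\qquad x'=W_t+\sqrt{1-t}\,\xi^\rho .$$

These are standard Gaussians with correlation $t+(1-t)\cos\rho=\cos\rho'$, for some $0<\rho'\le\rho$. Given $x$, the point $x'$ therefore has the law of $x^{\rho'}$.

The square root and the minimum are concave. Jensen's inequality conditionally on $x$ gives $\mathbb E\sqrt{p^G_\rho}\le\Gamma\rho$ and $\mathbb Eq^G_\rho\le\Delta\rho^2$, where we used $\rho\le2/T\le1/\Delta$. Hence

$$T\,\mathbb E\sqrt{p_\rho^G}\le2\Gamma,\qquad (d+2)T\,\mathbb Eq_\rho^G\le1 . \tag{3}$$

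Given $W_t$, the label $a$ has distribution $P_\cdot(t,W_t)$. So a starting point drawn from class $a$ of $G$ is standard Gaussian given $W_t$. Since there are at most $M$ labels,

$$\mathbb E\frac1{P_a(t,W_t)}\le M,\qquad \mathbb E\log\frac1{P_a(t,W_t)}\le\log M . \tag{4}$$

**The drift varies slowly.** We have

$$U_t=\mathbb E\Big[\frac{W_1-W_t}{1-t}\,\Big|\,a,(W_s)_{s\le t}\Big].$$

The process inside the expectation is a martingale once $W_1$ is included in the filtration. Thus $U$ is a martingale in the filtration generated by $a$ and $W$. Its increments are orthogonal, so (G2) and (4) give

$$\sum_{i<m}\int_{t_i}^{t_{i+1}}\mathbb E\|U_t-U_{t_i}\|^2dt\le\eta\,\mathbb E\|U_{t_m}\|^2\le\frac{2\log M}{m\sigma^2}=O(h^{-2}). \tag{5}$$

**Part 1.** We check the four conditions.

*(T1).* By (3), (4) and Markov's inequality, the hypotheses of Lem. 1 fail at a given time with probability at most $2\Gamma/g+2Me^{-g}$. When they hold, the error in $\hat u_i$ is at most $C_1g^{-1/2}/\sigma=C_1h^{-2}$, except with probability $O(1/g)$. A union bound gives failure probability $O(m\Gamma/g)=O(\varepsilon)$.

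*(T2).* Take all integrals over $[0,t_m]$. The variable $\exp(-\frac12\int\langle U,dB\rangle-\frac18\int\|U\|^2)$ has mean at most one. Except with probability $2/h$, it is at most $h$ and $P_a(0,0)\ge1/(hM)$. On that event, (G3) gives

$$\log(hM)\ge\int\langle U,dB\rangle+\frac12\int\|U\|^2\ge\frac14\int\|U\|^2-2\log h .$$

Hence $\|\int U\,dt\|\le r-1$. By (5) and (T1), $\|D-\int U\,dt\|\le1$ except with probability $O(\varepsilon)$.

*(T3).* By (4), the expected number of queries is at most $mnM$. Apply Markov's inequality.

*(T4).* Apply Lem. 2 and (3) to the $mn$ billiards, with $\kappa=1/(hmn)$. They see at most $3\Gamma mn$ other labels in expectation. A bounce with $p_\rho<\kappa^2$ occurs with probability at most $2\varepsilon$. The other bounces draw at most $2\varepsilon(d+1)(hmn)^2$ vectors in expectation. Markov's inequality gives failure probability $O(\varepsilon)$.

**Part 2.** Let $\mathcal Q$ be the law of the reference record, and let $\mathcal P$ be the law of the planting record. Under $\mathcal P$, the path $\beta$ is a Brownian motion. Given the past, $X_{i+1}$ therefore has law $N(X_i+\eta\hat u_i,\eta I)$.

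Define $\mathcal P'$ in the same way, except that the update uses $u_a(t_i,X_i)$ in place of $\hat u_i$ whenever estimate $i$ violates (T1).

Under $\mathcal Q$ and $\mathcal P'$, the label has the same law, and each BME transcript has the same conditional law given the past. Only the transitions of $X$ differ. The chain rule, (G3) and (5) give

$$\mathrm{KL}(\mathcal Q\,\|\,\mathcal P')\le\sum_{i<m}\int_{t_i}^{t_{i+1}}\mathbb E\|U_t-U_{t_i}\|^2dt+C_1^2h^{-4}=O(h^{-2}).$$

By Pinsker's inequality, $\mathrm{TV}(\mathcal Q,\mathcal P')=O(1/h)$. By part 1, (T1) then fails under $\mathcal P'$ with probability $O(\varepsilon)$. Since $\mathcal P$ and $\mathcal P'$ agree on records satisfying (T1), we also have $\mathrm{TV}(\mathcal P,\mathcal P')=O(\varepsilon)$. ∎

### Proof of Theorem 1

Take $k=\lceil2/\delta\rceil$ and $h=\lceil C_0\Gamma/\delta^2\rceil$, where $C_0$ is a large absolute constant. Since $\Gamma/\delta\ge2$, we can choose $C$ so that $K\ge h^{88}$ and $r\le C\sqrt{\log(\Gamma/\delta)}$. We analyze the attack without its stopping rule. It suffices to show that, with probability at least $1-\delta$, it succeeds within both budgets.

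**Step 1: buckets.** Merging labels cannot increase $p_\rho$ or $q_\rho$. A query outside the bucket of the source is unflagged for the original classifier. It is therefore enough to treat the merged classifier.

The original class masses satisfy $\pi_j\le1/M$. The mass $\Pi$ of a given bucket thus satisfies

$$\mathbb Ee^{M\Pi}=\prod_j\Big(1+\frac{e^{M\pi_j}-1}M\Big)\le e^2 .$$

Except with probability $Me^{2-h}=O(1/h)$, every bucket has mass at most

$$\pi_{\max}:=h/M=1/(h^2mn).$$

Fix such an assignment.

Since $x^\star\sim\gamma$, the bridge $W$ is a Brownian motion. For the analysis only, form its reference record $\mathcal R^0$, with label $a^0=S$ and displacement $D^0$. The queries in this record are never made. Let $\mathcal R^1,\dots,\mathcal R^k$ be the records of the decoys, with labels $a^1,\dots,a^k$. We now make two small changes to the law of $(x^\star,\mathcal R^0,\dots,\mathcal R^k)$.

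**Step 2: erasure produces noisy copies of a base point.** Put $y=x^\star-D^0$ and $\bar D=\eta\sum_{i<m}U_{t_i}$. Condition on $(W,\mathcal R^0)$.

Using (G2), couple each erasure sample with a standard Gaussian, independently across samples. Averaging these couplings gives

$$\tilde D=\bar D+N+E .$$

Here $N$ has conditional law $N(0,\tau^2I)$, and $E$ is a sum of independent centered vectors. By (G2) and (4), unconditionally, $\mathbb E\|E\|^2\le2\tau^2\log M$. Now

$$Z^\ell=\big[t_m(y-N)+\omega\zeta\big]+t_m(D^0-\bar D-E).$$

The bracket has conditional law $N(t_my,t_m\sigma^2I)$. The vector $\zeta$ is independent of $(N,E)$, and shifting $\omega\zeta$ by a vector $z$ changes its law by at most $\|z\|/\sigma$ in total variation. Under (T1), $\|D^0-\bar D\|\le C_1h^{-2}$.

We may therefore replace the $Z^\ell$ by conditionally independent draws from $N(t_my,t_m\sigma^2I)$. The total variation cost is at most

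$$O(\varepsilon)+\frac k\sigma\big(C_1h^{-2}+\tau\sqrt{2\log M}\big)=O(k\varepsilon).$$

After this change, the decoy records are generated from $(x^\star,\mathcal R^0)$ by a fixed Markov kernel.

**Step 3: the source is itself a planted point.** Let $W_1'$ be an independent continuation of $W$ from time $t_m$ to time $1$. The points $W_1,W_1'$ are standard Gaussians with correlation $1-\sigma^2$. They are thus the endpoints of an arc $\alpha\mapsto W_1\cos\alpha+v\sin\alpha$ of angle at most $2\sigma$, with $v\sim\gamma$ independent of $W_1$.

Split this arc into pieces of angle at most $1/\Delta$. Regularity, the inequality $p_\rho\le\sqrt{p_\rho}$ and a union bound give

$$\mathbb P[F(W_1)\ne F(W_1')]\le2\Gamma\sigma=2\varepsilon .$$

At cost $2\varepsilon$, we may therefore build $\mathcal R^0$ with the label $F(W'_1)$. It is still a reference record. Now $x^\star=X_m^0+\sigma\zeta'$, where $\zeta'\sim\gamma$ is independent of $\mathcal R^0$.

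By Lem. 3, at a further cost $O(\varepsilon)$, we may take $\mathcal R^0$ to be the record of Plant$(Z^0)$ with $Z^0\sim N(0,t_mI)$. Applying the kernel of Step 2 does not increase total variation distance.

In the resulting *ideal experiment*, $X^0_m=Z^0+D^0$, and so $y=Z^0+\sigma\zeta'$. Thus $y\sim\gamma$, and the conditional law of $Z^0$ given $y$ is $N(t_my,t_m\sigma^2I)$. This is also the conditional law of each $Z^\ell$. Consequently:

- Given $y$, the records $\mathcal R^0,\dots,\mathcal R^k$ are independent and identically distributed.
- The label $a^0$ is independent of $(y,\mathcal R^1,\dots,\mathcal R^k)$.
- The candidates are $y+D^0+D^\ell$.

**Step 4: the source rarely beats every decoy.** Work in the ideal experiment. For $0\le\ell\le k$, let $\mathcal E_\ell$ be the event that

$$a^\ell\ne a^{\ell'}\quad\text{and}\quad F(y+D^\ell+D^{\ell'})=a^\ell\qquad\text{for all }\ell'\ne\ell .$$

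These events are pairwise disjoint, because a point has only one label. By exchangeability they are equally likely. Hence all $k$ candidates have label $a^0$ with probability at most

$$\mathbb P[\mathcal E_0]+k\pi_{\max}\le\frac1{k+1}+k\pi_{\max}.$$

By Lem. 3, all decoy records are typical except with probability $O(k\varepsilon)$. Their billiards then see at most $k(hmn+1)$ labels. Since $a^0$ is independent of these records, it is among those labels with probability at most $k(hmn+1)\pi_{\max}\le2k/h$.

**Step 5: counting queries.** The events of Step 4 depend only on $(x^\star,\mathcal R^0,\dots,\mathcal R^k)$. They therefore transfer to the real attack with error $O(k\varepsilon)$. In the real attack, (4) also shows that erasure uses at most $khmnM$ queries, except with probability $1/h$.

The total failure probability is at most $1/(k+1)+O(k\Gamma/h)$, which is at most $\delta$ for large $C_0$. Outside the failure event, some candidate is adversarial and within distance $r$, and no billiard query is flagged.

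The queries outside the billiards number at most $2khmnM+2k\le h^{87}$, which bounds $Q_{\rm flagged}$. Finally,

$$Q_{\rm total}\le h^{87}+k\big(mnT+(d+1)(hmn)^2\big)<h^{88}\Delta d .$$

Both budgets are respected. ∎

### Proof of Theorem 2

**Regularity.** Let $Y=\max_j\langle w_j,x\rangle$ for $x\sim\gamma$, so that $\mathbb EY\le\sqrt{2\log L}$. The inward normals of class $j$ are $(w_j-w_i)/\sqrt2$. Gaussian integration by parts in each class gives $\mathbb EY=\sqrt2\,\mathcal A$. Thus $\mathcal A\le\sqrt{\log L}$, and Prop. 1 applies. Regularity is unchanged by rotations and by adding unused coordinates, so $\Delta_L$ depends only on $L$.

**Margins.** Put $z=1/(16\sqrt{\log L})$. The gap between the two largest logits at $x^\star$ satisfies

$$\mathbb P[\text{gap}>2z]=L\int\varphi(s+2z)\Phi(s)^{L-1}ds=\mathbb Ee^{-2zY-2z^2}\ge\tfrac34 .$$

The last step uses Jensen's inequality. So, with probability at least $\frac14$, the attack outputs a perturbation $D$ with $\|D\|\le R$ and $\max_j|\langle w_j,D\rangle|\ge z$.

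**Counting transcripts.** Fix $x^\star$ and the randomness of the attack, which are independent of the frame. Suppose there are at most $\mathcal N$ transcripts for each value of $S$. There are then at most $L\mathcal N$ possible outputs.

Let $w$ be a uniform unit vector in a subspace of dimension at least $d/2$. For fixed $D$ with $\|D\|\le R$, the spherical cap bound gives

$$\mathbb P[|\langle w,D\rangle|\ge z]\le2\exp\Big(-\frac d{1024R^2\log L}\Big). \tag{6}$$

A union bound over the outputs and the $L$ frame vectors yields $\log\mathcal N\ge H$.

With full labels, we may take $\mathcal N=L^{Q_{\rm total}}$. This proves part 2.

A flag-only transcript is determined by the positions of its flags, so we may take $\mathcal N=(Q_{\rm total}+1)^{Q_{\rm flagged}}$. For the cost bound, give a flagged answer weight $1/(c^\star+1)$ and an unflagged answer weight $c^\star/(c^\star+1)$. The products of these weights over complete transcripts sum to at most one. With $\lambda=2\log(c^\star+1)/c^\star$, each product is at least $e^{-\lambda\cdot\text{total cost}}$. There are thus at most $e^{\lambda\cdot\text{total cost}}$ transcripts, which proves part 1.

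**A protected class.** In part 3, take $S=0$. Since the frame is fixed, each label is determined by the query and its flag, so the flag-only counts apply.

We have $0\le\theta\le\sqrt{2\log L}$ and $\varphi(\theta)/\bar\Phi(\theta)\le\theta+1$. Hence

$$\mathbb P[\langle w_0,x^\star\rangle\le\theta+z\mid S=0]\le z(\theta+1)\le\tfrac14 .$$

With unconditional probability at least $1/(4L)$, one of the at most $\mathcal N$ possible outputs for source label $0$ therefore satisfies $\|D\|\le R$ and $|\langle w_0,D\rangle|\ge z$. By (6),

$$\log\mathcal N\ge\frac d{1024R^2\log L}-\log(8L)\ge H .$$

The bounds of part 1 follow as before. ∎
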